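# A Short Convergence Proof for Evolution Strategies with Hard-Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies with Hard-Thresholding (NESHT) learn sparse policies from episode returns alone. Gao et al. (2024) bound the number of iterations needed to approach a stationary point of the smoothed fitness, which they only assume to be bounded. Their proof couples an estimate of the step lengths with a second estimate of the subgradients. We replace both by one inequality, obtained by evaluating a strongly convex function at two consecutive iterates. The proof is self-contained, covers all of their parameter choices, and gives better bounds. The printed statement needs two corrections, both implicit in the original proof: the output must be a randomly chosen iterate, and the variance bound must hold at the perturbed policies. We show by counterexample that the statement is false if either correction is omitted.

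## 1 Introduction

Evolution strategies train a policy by perturbing its parameters and observing the returns [Wierstra et al., 2014; Salimans et al., 2017]. They need no derivatives, so the fitness may be discontinuous. To cope with irrelevant input features, Gao et al. [2024] follow each update with hard-thresholding [Blumensath and Davies, 2009]. Their main theorem says that the resulting algorithm, NESHT, reaches an $\varepsilon$-stationary point of the smoothed, sparsity-constrained problem in $O(1/\varepsilon^2)$ iterations.

The proof of this theorem is indirect. Following Xu et al. [2019], it first controls the squared distances between consecutive iterates. It then expands a subgradient in terms of those distances and substitutes the first estimate into the second. Five further lemmas deal with the gradient estimator.

This work shows that the distances between iterates need not be estimated at all. We add a quadratic to the smoothed fitness to obtain a strongly convex function $h$. At the old iterate, $-\nabla h$ is the error of the gradient estimate. At the new iterate, $-\nabla h$ is a subgradient of the constrained objective. Both squared gradients are comparable to $h-\inf h$, and $h$ increases between the two points by no more than the smoothed fitness does. One telescoping sum then proves the theorem.

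We first bound the curvature of the smoothed fitness and the error of the estimator, each in a few lines. We then prove the one-step inequality and the convergence rate. Finally, we examine the wording of the original theorem. As printed, it concerns the last iterate and bounds the variance of the returns only at unperturbed parameters. **That literal statement is false**, on each count separately. We prove the statement that the original argument establishes, with the same parameters and without its requirement of a sparse initial point.

## 2 Preliminaries

**Sparse vectors.** Fix $1\le k\le d$ and let $K=\{\theta\in\mathbb R^d:\|\theta\|_0\le k\}$. The indicator $\iota_K$ is $0$ on $K$ and $+\infty$ elsewhere. The map $\operatorname{trunc}$ keeps $k$ coordinates of largest magnitude, breaking ties by index, and sets the others to zero. Hence $\operatorname{trunc}(z)$ is a point of $K$ nearest to $z$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

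**Fréchet subgradients.** Let $\Psi$ be finite at $y$. A vector $v$ belongs to the Fréchet subdifferential $\hat\partial\Psi(y)$ if
$$\Psi(z)\ge\Psi(y)+\langle v,z-y\rangle+o(\|z-y\|)\quad\text{as } z\to y.$$
We use Fermat's rule: for differentiable $h$,
$$y \text{ minimizes } \Psi+h\quad\Longrightarrow\quad-\nabla h(y)\in\hat\partial\Psi(y).\tag{1}$$
Indeed, $\Psi(z)-\Psi(y)\ge h(y)-h(z)=-\langle\nabla h(y),z-y\rangle+o(\|z-y\|)$.

## 3 Sparse Policy Search

### 3.1 The objective function

**Fitness.** A rollout $\tau$ of the policy with parameters $\theta$ has return $f_\tau(\theta)$. The fitness is $F(\theta)=\mathbb E_\tau f_\tau(\theta)$, which we take to be Borel measurable. For $\sigma>0$, its Gaussian smoothing is
$$F_\sigma(\theta)=\mathbb E\,F(\theta+\sigma\epsilon),\qquad\epsilon\sim\mathcal N(0,I_d).$$

**Stationarity.** Maximizing $F_\sigma$ over $K$ amounts to minimizing $\Psi=-F_\sigma+\iota_K$. As in Gao et al. [2024], the quality of $\theta\in K$ is measured by
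$$s(\theta)=\operatorname{dist}\big(0,\hat\partial\Psi(\theta)\big).$$
If $\|\theta\|_0=k$, then $K$ is a coordinate subspace near $\theta$, and $s(\theta)$ is the norm of $\nabla F_\sigma(\theta)$ restricted to the support of $\theta$. If $\|\theta\|_0<k$, then $K$ contains every axis-parallel line through $\theta$, and $s(\theta)=\|\nabla F_\sigma(\theta)\|$. In particular, $s$ is measurable and $s\le\|\nabla F_\sigma\|$.

### 3.2 The NESHT algorithm

> **Algorithm 1** [Gao et al., 2024]
>
> **Input:** $\theta_0\in\mathbb R^d$, step size $\alpha$, smoothing radius $\sigma$, and positive integers $k,n,N,T$.
>
> For $t=0,\dots,T-1$, using fresh randomness:
>
> 1. Draw independent $\epsilon_1,\dots,\epsilon_n\sim\mathcal N(0,I_d)$.
> 2. For each $i$, run $N$ independent rollouts at $\theta_t+\sigma\epsilon_i$, and let $\bar f_i$ be their average return.
> 3. Set $g_t=\frac1{n\sigma}\sum_{i=1}^n\bar f_i\epsilon_i$ and $\theta_{t+1/2}=\theta_t+\alpha g_t$.
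> 4. Set $\theta_{t+1}=\operatorname{trunc}(\theta_{t+1/2})$.

**Output.** We return $\theta_R$, where $R$ is uniform on $\{1,\dots,T\}$ and independent of the run. Equivalently, one draws $R$ in advance and stops after $R$ steps. Random output is standard in non-convex optimization [Ghadimi and Lan, 2013], and it is the rule used by Xu et al. [2019]. Gao et al. write $\theta_T$, but the last chain of inequalities in their proof bounds the average over $\theta_1,\dots,\theta_T$.

**Earlier analyses.** The closest result is Theorem 2 of Xu et al. [2019], on stochastic proximal gradient steps with a non-convex regularizer. Gao et al. reproduce its proof and supply the smoothness and variance constants. We know of no shorter proof in this setting. Miasojedow and Zakrzewski [2026] also treat bounded measurable objectives, but with exact evaluations, a compactly supported kernel and no constraint.

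Our argument builds on an idea of Mairal [2013, proof of Proposition 2.1]. He observes that the gap between a majorizing surrogate and the objective is smooth and non-negative, so its value controls its squared gradient. That setting has exact gradients and a convex feasible set. Related estimates for the difference-of-convex algorithm appear in Nitanda and Suzuki [2017] and Rotaru et al. [2024]. With a noisy gradient, the surrogate no longer majorizes the objective. We therefore measure the gap from its own minimum, and we bound its initial value by the gradient error through the inequality of Polyak [1963].

## 4 Convergence Analysis

The analysis consists of three lemmas and a summation. The proofs are in the Appendix and use no result from the works above.

### 4.1 Assumptions

**Assumption 1 (Bounded fitness).** There is $B>0$ such that $|F(\theta)|\le B$ for all $\theta\in\mathbb R^d$.

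**Assumption 2 (Bounded variance of the returns).** There is $C\ge0$ such that, almost surely, every point $z=\theta_t+\sigma\epsilon_i$ at which Algorithm 1 runs a rollout satisfies
$$\mathbb E_\tau|f_\tau(z)-F(z)|^2\le C.$$

**Remark 1.** Gao et al. state Assumption 2 at the points $\theta_t$ and $\theta_{t+1/2}$. Their variance calculation applies it at the perturbed points, as we do, and Section 5.3 shows that the printed version is insufficient. Both assumptions hold when rewards and episode lengths are bounded.

### 4.2 Smoothness

**Lemma 1.** *Under Assumption 1, $F_\sigma$ is twice continuously differentiable, $|F_\sigma|\le B$, and*
$$\nabla F_\sigma(\theta)=\frac1\sigma\mathbb E\big[F(\theta+\sigma\epsilon)\epsilon\big],\qquad\|\nabla F_\sigma(\theta)\|\le\frac B\sigma,\qquad\|\nabla^2F_\sigma(\theta)\|\le\frac{2B}{\sigma^2}.$$

*Proof.* See Appendix A.1, where each derivative is tested along a single direction. ∎

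Dimension-free bounds of this kind are known; see, for example, Raič [2018, Section 4.2]. Gao et al. use the constant $L=(d+1)B/\sigma^2$, which is at least $2B/\sigma^2$.

### 4.3 Error of the gradient estimator

**Lemma 2.** *Under Assumptions 1 and 2, for every $0\le t<T$,*
$$\mathbb E\|g_t-\nabla F_\sigma(\theta_t)\|^2\le V:=\frac d{n\sigma^2}\Big(B^2+\frac CN\Big).$$

*Proof.* See Appendix A.2. Only one second moment has to be computed. ∎

### 4.4 Progress in one step

The next lemma is the core of the argument. It is deterministic and holds for an arbitrary search direction.

**Lemma 3.** *Let Assumption 1 hold and let $0<\alpha\le\sigma^2/(4B)$. For $x\in K$ and $g\in\mathbb R^d$, the point $y=\operatorname{trunc}(x+\alpha g)$ satisfies*
$$s(y)^2\le\frac3\alpha\big(F_\sigma(y)-F_\sigma(x)\big)+3\|g-\nabla F_\sigma(x)\|^2.$$

*Proof.* See Appendix A.3, which compares the values of $h(z)=F_\sigma(z)+\frac1{2\alpha}\|z-x-\alpha g\|^2$ at $x$ and $y$. ∎

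### 4.5 Convergence rate

Summing Lemma 3 along the run gives the main result. Part (b) is Theorem 1 of Gao et al. [2024], with the two corrections described above.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 from any $\theta_0\in\mathbb R^d$.*

*(a) If $0<\alpha\le\sigma^2/(4B)$, then for all $T,n,N\ge1$,*
$$\mathbb E\,s(\theta_R)^2\le\frac{7B}{\alpha T}+\frac{3d}{n\sigma^2}\Big(B^2+\frac CN\Big).$$

*(b) Let $\varepsilon>0$ and $0<c<\frac12$, and put*
$$L=\frac{(d+1)B}{\sigma^2},\qquad c_1=\frac{2c(1-2c)+2}{c(1-2c)},\qquad c_2=\frac{12-8c}{1-2c}.$$
*If*
$$\alpha=\frac cL,\qquad T\ge\frac{2c_2B}{\alpha\varepsilon^2},\qquad N\ge\frac{4c_1dC}{\sigma^2\varepsilon^2},\qquad n\ge\frac{4c_1dB^2}{\sigma^2\varepsilon^2},$$
*then*
$$\mathbb E\Big[\operatorname{dist}\big(0,\hat\partial(-F_\sigma+\iota_K)(\theta_R)\big)\Big]\le\varepsilon.$$
*In particular, $T=O(1/\varepsilon^2)$ iterations suffice.*

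*Proof.* See Appendix A.4. ∎

**Remark 2 (No thresholding).** The case $k=d$ is plain NES, for which $s=\|\nabla F_\sigma\|$.

**Remark 3 (Number of episodes).** Let $\varepsilon\le B/\sigma$, since otherwise every point of $K$ is $\varepsilon$-stationary. By part (a), it suffices to take
$$\alpha=\frac{\sigma^2}{4B},\qquad N=1,\qquad T=\Big\lceil\frac{56B^2}{\sigma^2\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{6d(B^2+C)}{\sigma^2\varepsilon^2}\Big\rceil.$$
The number of iterations is then independent of $d$. The total number of episodes is $O\big(dB^2(B^2+C)/(\sigma^4\varepsilon^4)\big)$, compared with $O\big(d^3B^4C/(\sigma^6\varepsilon^6)\big)$ in Gao et al.

## 5 Counterexamples

This section is not needed for the proof of Theorem 1. It answers two questions about the statement, both in the negative:

1. Can $\theta_R$ be replaced by the last iterate $\theta_T$?
2. Is it enough to bound the variance at $\theta_t$ and $\theta_{t+1/2}$?

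### 5.1 Setup

Fix any $1\le k\le d$ and $B,\sigma>0$. Write $\theta^{(1)}$ for the first coordinate of $\theta$ and $e_1$ for the first basis vector. Consider a one-step task in which the policy plays the action $\theta^{(1)}$, with fitness
$$F(\theta)=\begin{cases}-B&\text{if }\theta^{(1)}>\sigma,\\0&\text{otherwise.}\end{cases}$$
Then
$$\nabla F_\sigma(\theta)=-q(\theta^{(1)})e_1,\qquad q(a)=q_0\,e^{-(a-\sigma)^2/(2\sigma^2)},\qquad q_0=\frac B{\sigma\sqrt{2\pi}}.$$
By the description of $s$ in Section 3.1,
$$s(\theta)=q(\theta^{(1)})\quad\text{whenever }\theta\in K\text{ and }\theta^{(1)}\ne0.\tag{2}$$

### 5.2 The last iterate

**Proposition 1.** *Let the returns be deterministic, so that $f_\tau=F$. For every $0<\alpha\le\sigma^2/(4B)$ and $T\ge1$, there is $\theta_0\in K$ such that, for every $N$,*
$$\lim_{n\to\infty}\mathbb E\,s(\theta_T)=q_0.$$

*Proof.* See Appendix A.5. The initial point is chosen so that the run reaches the steepest part of $F_\sigma$ at time $T$. ∎

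Here both versions of Assumption 2 hold, and the theorem bounds $n$ only from below. Choose $\varepsilon<q_0$ so that $T=2c_2B/(\alpha\varepsilon^2)$ is an integer. The last-iterate conclusion then fails for all large $n$.

### 5.3 Variance at the iterates only

**Proposition 2.** *Fix $\alpha,T,n,N$ and $\delta\in(0,1)$, and let $\theta_0=\sigma e_1$. There are random returns with mean $F$ whose variance is zero at every $\theta_t$ and $\theta_{t+1/2}$, and for which*
$$\mathbb E\min_{0\le t\le T}s(\theta_t)\ge(1-\delta)q_0.$$

*Proof.* See Appendix A.6. The penalty is made large and rare, so the algorithm is unlikely to observe it. ∎

Under the printed variance assumption, therefore, no rule for selecting an iterate gives the conclusion when $\varepsilon<q_0$.

## 6 Conclusion

The convergence of NESHT follows from two Gaussian moment calculations and one inequality for a strongly convex function. That inequality relates stationarity directly to the gain in smoothed fitness and the gradient error. It recovers the guarantee of Gao et al. for a random iterate, allows larger steps and any initial point, and shows that one rollout per perturbation is enough.

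## A Appendix

### A.1 Proof of Lemma 1

Write $F_\sigma(\theta)=\int F(z)\,p(z-\theta)\,dz$, where $p$ is the density of $\mathcal N(0,\sigma^2I_d)$. Clearly $|F_\sigma|\le B$. Since $F$ is bounded and every derivative of $p$ is a polynomial times $p$, dominated convergence lets us differentiate under the integral any number of times. For a unit vector $u$ and the standard normal variable $Z=\langle u,\epsilon\rangle$, this gives
$$\langle u,\nabla F_\sigma(\theta)\rangle=\frac1\sigma\mathbb E\big[F(\theta+\sigma\epsilon)Z\big],\qquad u^\top\nabla^2F_\sigma(\theta)u=\frac1{\sigma^2}\mathbb E\big[F(\theta+\sigma\epsilon)(Z^2-1)\big].$$
The first identity is the gradient formula. The two bounds follow from $\mathbb E|Z|\le1$, $\mathbb E|Z^2-1|\le2$ and the symmetry of the Hessian. ∎

### A.2 Proof of Lemma 2

Condition on $\theta_t$. Given $\epsilon_i$, the average $\bar f_i$ has mean $F(\theta_t+\sigma\epsilon_i)$ and variance at most $C/N$, so its second moment is at most $B^2+C/N$. The vectors $\bar f_i\epsilon_i/\sigma$ are therefore i.i.d., with mean $\nabla F_\sigma(\theta_t)$ by Lemma 1, and
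$$\mathbb E\|\bar f_i\epsilon_i/\sigma\|^2\le\frac{B^2+C/N}{\sigma^2}\,\mathbb E\|\epsilon_i\|^2=nV.$$
Their average $g_t$ has mean squared error at most $V$. ∎

### A.3 Proof of Lemma 3

Let
$$h(z)=F_\sigma(z)+\frac1{2\alpha}\|z-x-\alpha g\|^2.$$
By Lemma 1, $\|\nabla^2F_\sigma\|\le\frac1{2\alpha}$, so the eigenvalues of $\nabla^2h$ lie in $[\frac1{2\alpha},\frac3{2\alpha}]$. Taylor's formula gives, for all $z$ and $w$,
$$\langle\nabla h(z),w\rangle+\frac{\|w\|^2}{4\alpha}\le h(z+w)-h(z)\le\langle\nabla h(z),w\rangle+\frac{3\|w\|^2}{4\alpha}.$$
Taking the infimum over $w$ in all three expressions yields the classical bounds
$$\frac\alpha3\|\nabla h(z)\|^2\le h(z)-\inf h\le\alpha\|\nabla h(z)\|^2.\tag{3}$$

The point $y$ minimizes $\Psi+h=\iota_K+\frac1{2\alpha}\|\cdot-x-\alpha g\|^2$. Hence $s(y)\le\|\nabla h(y)\|$ by (1), and comparison with $x\in K$ gives $h(y)-h(x)\le F_\sigma(y)-F_\sigma(x)$. Applying (3) at $y$ and then at $x$,
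$$\begin{aligned}\frac\alpha3\,s(y)^2&\le h(y)-\inf h\\&\le F_\sigma(y)-F_\sigma(x)+h(x)-\inf h\\&\le F_\sigma(y)-F_\sigma(x)+\alpha\|\nabla h(x)\|^2.\end{aligned}$$
Since $\nabla h(x)=\nabla F_\sigma(x)-g$, this is the claim. ∎

### A.4 Proof of Theorem 1

(a) The iterates $\theta_1,\dots,\theta_T$ lie in $K$. For the first of them, Lemma 1 gives $s(\theta_1)^2\le B^2/\sigma^2\le B/\alpha$. For the others, apply Lemma 3 with $x=\theta_t$ and $g=g_t$, for $t=1,\dots,T-1$. Summing and using Lemma 2,
$$\sum_{t=1}^T\mathbb E\,s(\theta_t)^2\le\frac B\alpha+\frac3\alpha\,\mathbb E\big[F_\sigma(\theta_T)-F_\sigma(\theta_1)\big]+3(T-1)V\le\frac{7B}\alpha+3TV.$$
The left side equals $T\,\mathbb E\,s(\theta_R)^2$.

(b) Since $c<\frac12$ and $d+1\ge2$, we have $\alpha<\sigma^2/(4B)$, so (a) applies. Also $c_2\ge12$, and $c_1\ge18$ because $c(1-2c)\le\frac18$. The conditions on $n$ and $N$ give
$$V\le\frac{dB^2}{n\sigma^2}+\frac{dC}{N\sigma^2}\le\frac{\varepsilon^2}{2c_1}.$$
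By Jensen's inequality and (a),
$$\big(\mathbb E\,s(\theta_R)\big)^2\le\frac{7\varepsilon^2}{2c_2}+\frac{3\varepsilon^2}{2c_1}\le\frac38\varepsilon^2.\qquad∎$$

### A.5 Proof of Proposition 1

Set $a_T=\sigma$. Working backwards, choose $a_t>a_{t+1}$ with $a_t-\alpha q(a_t)=a_{t+1}$. Such a number exists by the intermediate value theorem, since $q$ is continuous, positive and bounded. The points $x_t=a_te_1$ lie in $K$ and satisfy $x_{t+1}=x_t+\alpha\nabla F_\sigma(x_t)$. Take $\theta_0=x_0$.

For $x\in K$ and any $z$, the nearest-point property gives
$$\|\operatorname{trunc}(z)-x\|\le\|\operatorname{trunc}(z)-z\|+\|z-x\|\le2\|z-x\|.$$
By Lemma 1, the map $z\mapsto z+\alpha\nabla F_\sigma(z)$ is $\frac32$-Lipschitz. Together with Lemma 2 for $C=0$, these facts give
$$\mathbb E\|\theta_{t+1}-x_{t+1}\|\le3\,\mathbb E\|\theta_t-x_t\|+\frac{2\alpha B}\sigma\sqrt{\frac dn}.$$
Since $T$ is fixed, $\theta_T\to\sigma e_1$ in probability as $n\to\infty$. By (2), $s(\theta_T)\to q_0$ in probability. As $s\le B/\sigma$, the expectations converge as well. ∎

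### A.6 Proof of Proposition 2

Let $\rho=\delta/(TnN)$. At a point $z$ with $z^{(1)}\le\sigma$, let the return be $0$. At any other point, let it be $-B/\rho$ with probability $\rho$, and $0$ otherwise. The mean return is $F$.

Suppose that $\theta_t^{(1)}\le\sigma$. A non-zero return at $\theta_t+\sigma\epsilon_i$ is negative and requires $\epsilon_i^{(1)}>0$. Hence $g_t^{(1)}\le0$ and $\theta_{t+1/2}^{(1)}\le\sigma$. Thresholding either keeps this coordinate or sets it to zero, so $\theta_{t+1}^{(1)}\le\sigma$. By induction, every $\theta_t$ and $\theta_{t+1/2}$ lies in the region where the return has zero variance.

With probability at least $1-TnN\rho=1-\delta$, all observed returns are zero. On this event every iterate equals $\sigma e_1$, where $s=q_0$ by (2). ∎
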